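\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\Th}{\mathit{Th}}
\newcommand{\NI}{\mathrel{|\mkern-6mu\sim}}
\newcommand{\bn}{\mathfrak{n}}
\newcommand{\cov}{\mathrm{cov}(\mathcal{M})}
\newcommand{\false}{\mathbf{false}}

\title{Infinitary preferential inference:\\
completeness for countable knowledge bases, and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
M.~Freund and D.~Lehmann~\cite{FL} studied nonmonotonic inference from
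arbitrary sets of premises. They left one of their families, the distributive
operations, without a semantics: by an example of K.~Schlechta, some of them
are defined by no preferential model. We show that the rules defining this
family are nevertheless complete for preferential entailment from every
countable knowledge base, even if its assertions have infinitely many premises.
We also characterize the distributive operations by topological models. Both
results hold over any compact logic with a distributive lattice of theories,
the worlds being its prime theories.

For classical propositional calculus on a countably infinite set of variables
we prove more. Completeness holds for all knowledge bases of size $\kappa$ iff
$\kappa$ is less than the covering number of the meagre ideal, so that the case
$\kappa=\aleph_1$ is independent of ZFC. Entailment from recursively enumerable
knowledge bases is $\Sigma^1_2$-complete. Every deductive operation is an
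intersection of rational ones, but, in contrast with the finitary case, ranked
entailment is strictly stronger than preferential entailment.
\end{abstract}

\section{Introduction}

A preferential model draws from a set of premises the conclusions that hold in
the most normal states satisfying them. For finite sets of premises, the laws
of this kind of reasoning are known. Kraus, Lehmann and Magidor~\cite{KLM}
proved that an assertion holds in all preferential models of a knowledge base
iff it can be derived from it by classical reasoning, Cut, Cautious
Monotonicity and Or. Lehmann and Magidor~\cite{LM} proved that nothing changes
if only ranked models are allowed.

These rules have natural versions for infinite sets of premises, studied by
Makinson~\cite{Mak}. The operations that satisfy them are called
\emph{distributive}. Schlechta~\cite{Sch92} found a distributive operation that
no preferential model defines, and later work has gone around this obstacle in
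two ways. One may restrict the models and strengthen the rules:
Schlechta~\cite{Sch92} did so with definability preserving models, and Freund
and Lehmann~\cite{FL} with \emph{full} models, which define the
\emph{deductive} operations. Or one may keep all the models and give up rules
of the usual form. Schlechta~\cite{Sch04,Sch06} characterized the operations
they define by a density condition that involves all theories at once. For
several classes of preferential structures he also showed that conditions of a
fixed size cannot suffice in all languages.

Freund and Lehmann~\cite[Section~6.5]{FL} asked for a model-theoretic
characterization of the distributive operations, and for a proof-theoretic
characterization of the operations defined by models whose states are labeled
by single worlds. Behind both questions lies a more basic one: \emph{which laws
of preferential reasoning do the rules miss?} Our main result is that, over the
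usual compact logics, they miss no law that mentions only countably many sets
of premises. In particular, they are complete for entailment from countable
knowledge bases. The models need not be full, and they are smooth for all sets
of formulas.

We also find the exact size at which completeness stops. It is the least size
at which the Baire category theorem fails in a closed set of worlds. For
classical propositional calculus on a countably infinite set of variables this
is $\cov$, the least number of nowhere dense sets that cover the Cantor space.
The lemma behind this result also answers the first question of Freund and
Lehmann: the distributive operations are those defined by preferential models
equipped with a suitable topology. On their second question we show that,
already in the calculus just mentioned, no collection of laws each mentioning
fewer than $2^{\aleph_0}$ sets of premises characterizes the operations defined
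by preferential models.

For this calculus, the logic so axiomatized differs from its finitary
counterpart in two ways. It is $\Sigma^1_2$-complete, although the language is
propositional. And it is not the logic of ranked models. The theorem of Lehmann
and Magidor survives for deductive operations, which we prove to be
intersections of rational ones. It fails for preferential models, so that the
restriction to full models changes what a knowledge base entails.

Two other lines of earlier work should be mentioned. Marti and
Pinosio~\cite{MP} proved an infinitary variant of the system of~\cite{KLM}
complete for well-founded orders. Their rules act on arbitrary sets of worlds,
so the difficulty caused by undefinable sets does not arise. Secondly, the
\emph{monotonic} distributive operations are the nuclei of locale
theory~\cite{Joh}. There, it is known that countably presented locales have
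enough points~\cite{FG}, and that this can be proved by Baire
category~\cite{Heck}. Our completeness theorem is a nonmonotonic relative of
that fact.

\section{Plan of this paper}

Section~\ref{sec:back} recalls the families of~\cite{FL} and translates them
into topological terms. Section~\ref{sec:dist} proves the key lemma and the
representation theorem for distributive operations. Section~\ref{sec:comp}
contains the completeness theorem, its exact range, and the result on the size
of characterizations. These sections treat an abstract underlying logic.

The next two sections concern classical propositional calculus on a countably
infinite set of variables. Section~\ref{sec:cplx} determines the complexity of
entailment. Section~\ref{sec:rat} studies deductive and rational operations,
and proves an analogue of our main result for ranked models.
Section~\ref{sec:conc} lists open questions.

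\section{Background}
\label{sec:back}

We work in ZFC. As in~\cite{FL}, we are given a set $\cL$ of formulas, a set
$\cU$ of worlds and a satisfaction relation. For $X\subseteq\cL$, let $[X]$ be
the set of worlds that satisfy $X$. For $V\subseteq\cU$, let $\Th(V)$ be the set
of formulas true throughout $V$. Logical consequence, $\Cn(X)=\Th([X])$, is
assumed to be compact. A \emph{theory} is a set of the form $\Cn(X)$. Commas in
the arguments of an operation denote unions.

Throughout the paper we assume that \emph{the worlds are prime}: no world
satisfies all formulas, and
\[ [\Cn(X)\cap\Cn(Y)]=[X]\cup[Y] . \]
This equation is the semantic property assumed in~\cite[Section~6.5]{FL}. The
sets $[X]$ are then the closed sets of a topology on $\cU$. The letters
$E,F,G,H$ always denote closed sets.

A theory is \emph{irreducible} iff it is neither $\cL$ nor the intersection of
two strictly larger theories. We say that \emph{there are enough worlds} iff
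every irreducible theory is the theory of a world. This assumption will be
stated when it is needed. Both assumptions hold for classical propositional
calculus and for first-order sentences. More generally, suppose the lattice of
theories is distributive, i.e., $\cL$ is \emph{admissible} in the sense
of~\cite{FL}, as intuitionistic logic is. Then the irreducible theories are
prime, and by compactness every theory is an intersection of them. Taking them
as worlds satisfies both assumptions.

By \emph{the countable calculus} we mean classical propositional calculus on a
countably infinite set of variables. Its space of worlds is the Cantor space,
and the clopen sets are the sets $[a]$ for $a\in\cL$.

\begin{definition}
An operation $\cC:2^{\cL}\to2^{\cL}$ is \emph{distributive} iff it satisfies
the four rules:
\[
\begin{array}{ll}
\text{\rm (Supraclassicality)} & \Cn(X)\subseteq\cC(X),\\
\text{\rm (Cut)} & Y\subseteq\cC(X)\Rightarrow\cC(X,Y)\subseteq\cC(X),\\
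\text{\rm (Cautious Monotonicity)} &
   Y\subseteq\cC(X)\Rightarrow\cC(X)\subseteq\cC(X,Y),\\
\text{\rm (Distributivity)} &
   \cC(Z,X)\cap\cC(Z,Y)\subseteq\cC(Z,\Cn(X)\cap\Cn(Y)).
\end{array}
\]
\end{definition}

The first three rules imply that $\cC$ is an \emph{inference operation}:
$\cC(X)$ is a theory that includes $X$ and depends only on
$\Cn(X)$~\cite[Theorem~4.1]{FL}. By the equation $f([X])=[\cC(X)]$, inference
operations correspond bijectively to maps $f$ from closed sets to closed sets
such that $f(F)\subseteq F$. We shall identify $\cC$ with $f$. An inference
operation is distributive iff
\begin{gather}
f(F)\subseteq G\subseteq F\ \Rightarrow\ f(G)=f(F), \label{eq:cum}\\
f(F\cup G)\subseteq f(F)\cup f(G). \label{eq:dis}
\end{gather}
It is \emph{deductive}, in the sense of~\cite{FL}, iff it satisfies
(\ref{eq:cum}) and
\begin{equation}
f(F)\cap G\subseteq f(F\cap G), \label{eq:ded}
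\end{equation}
which implies (\ref{eq:dis}). It is \emph{rational} iff it is deductive and
$f(F\cap G)\subseteq f(F)$ whenever $G$ meets $f(F)$.

If $\prec$ is a relation on a set $S$ and $V\subseteq S$, then $\min V$ is the
set of those $s\in V$ for which no $t\in V$ has $t\prec s$. The set $V$ is
\emph{smooth} iff for every $s\in V\setminus\min V$ there is $t\in\min V$ with
$t\prec s$.

\begin{definition}
A \emph{preferential model} is a triple $W=\langle S,l,\prec\rangle$, where $S$
is a set of states, $l:S\to\cU$, and $\prec$ is a strict partial order on $S$
such that $\widehat F=l^{-1}(F)$ is smooth for every closed $F$. It defines the
operation
\[ f_W(F)=\overline{l(\min\widehat F)} . \]
The model is \emph{ranked} iff there is a map $r$ from $S$ to a linear order
such that $s\prec t\Leftrightarrow r(s)<r(t)$. It is \emph{linear} iff $\prec$
is a linear order.
\end{definition}

Thus $a\in\cC_W(X)$ iff all the minimal states satisfying $X$ satisfy $a$.
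These models are the cumulative ordered models of~\cite{FL} whose states are
labeled by single worlds. The operations they define will be called
\emph{preferential}. The set $l(\min\widehat F)$ need not be closed; the full
models of~\cite{FL} are those in which it always is.

\section{Distributive operations}
\label{sec:dist}

\subsection{The key lemma}

Let $f$ be distributive. Write $F\preceq G$ iff $f(F\cup G)\subseteq F$. This
is the ordering of~\cite[Section~6.2]{FL}, and says that $F$ is at least as
normal as $G$. The following facts are known, and will often be used without
mention.

\begin{lemma}
\label{le:order}
The relation $\preceq$ is a pre-order, and:
\begin{enumerate}
\item $F\preceq G$ iff $f(F\cup G)=f(F)$;
\item $F\preceq G$ whenever $G\subseteq F$, and $f(F)\preceq F$;
\item if $F\preceq G$ and $F\preceq H$, then $F\preceq G\cup H$;
\item $F\preceq G\preceq F$ iff $f(F)=f(G)$.
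\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 follows from (\ref{eq:cum}), and item 2 from the definition. By
(\ref{eq:dis}), $f(F\cup G)\subseteq f(F)\cup G\subseteq F\cup G$. Hence
$f(F\cup G)=f(f(F)\cup G)$, which is Plott's path independence~\cite{Plott}.
Having the same image under $f$ is therefore a congruence for union. By item 1,
$\preceq$ is the reverse of the order of the quotient semilattice, and the
other claims follow.
\end{proof}

Call the worlds of $G\setminus f(G)$ the worlds \emph{rejected by} $G$. If $f$
is deductive and $F\preceq G$, no world of $f(F)$ is rejected by $G$. For a
distributive operation this may fail, but only on a small set.

\begin{lemma}
\label{le:key}
If $F\preceq G$, then $f(F)\cap(G\setminus f(G))$ is nowhere dense in $f(F)$.
\end{lemma}
\begin{proof}
Put $E=f(F)$ and $N=E\cap(G\setminus f(G))$. Since $E\preceq F\preceq G$, we
have $f(E\cup G)=f(E)=E$. Let $V\subseteq N$ be open in $E$. As $V\subseteq G$,
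(\ref{eq:dis}) gives
\[ E=f(E\cup G)=f((E\setminus V)\cup G)\subseteq(E\setminus V)\cup f(G). \]
The right-hand side is disjoint from $V$, so $V$ is empty. Now, if $V'$ were a
non-empty open subset of $E$ included in $\overline N$, it would meet $N$ and
be included in $G$. Then $V'\setminus f(G)$ would be a non-empty open subset of
$E$ included in $N$, which we have just excluded.
\end{proof}

\subsection{Topological models and representation theorem}

We shall now put a topology on the states, and count a state as satisfying a
set of premises only if all sufficiently close states satisfy it too.

\begin{definition}
Let $S$ be a topological space, $l:S\to\cU$ a continuous map and $\prec$ a
strict partial order on $S$. Let $\widetilde F$ be the interior of $l^{-1}(F)$.
The triple $W=\langle S,l,\prec\rangle$ is a \emph{topological model} iff, for
every closed $F$, the set $\widetilde F$ is smooth and $\min\widetilde F$ is
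open. It defines the operation $f_W(F)=\overline{l(\min\widetilde F)}$.
\end{definition}

Preferential models are the topological models whose topology is discrete. In
classical logic, $l^{-1}([X])$ is clopen whenever $X$ is finite, so taking
interiors affects only infinite sets of premises.

\begin{theorem}
\label{th:top}
An operation is distributive iff it is defined by a topological model.
\end{theorem}
\begin{proof}
Let $W$ be a topological model. Clearly $f_W(F)\subseteq F$. Suppose
$f_W(F)\subseteq G\subseteq F$. The open set $\min\widetilde F$ is included in
$l^{-1}(G)$, so $\min\widetilde F\subseteq\widetilde G\subseteq\widetilde F$.
Since $\widetilde F$ is smooth, $\min\widetilde G=\min\widetilde F$. This
proves (\ref{eq:cum}). For (\ref{eq:dis}), consider the open set
\[ O=(\min\widetilde{F\cup G})\setminus l^{-1}(f_W(F)\cup f_W(G)). \]
A state of $O\cap\widetilde F$ would be minimal in $\widetilde F$, and so
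labeled in $f_W(F)$. Thus $O$ is disjoint from $\widetilde F$, and likewise
from $\widetilde G$. The open set $O\setminus l^{-1}(F)$ is included in
$l^{-1}(G)$, hence in $\widetilde G$, and so is empty. Then
$O\subseteq\widetilde F$, and $O$ is empty. This proves (\ref{eq:dis}).

Conversely, let $f$ be distributive. Let $S$ be the topological sum of the
spaces $f(F)$, for $F$ closed. Its points are the pairs $(m,F)$ with
$m\in f(F)$. Put $l(m,F)=m$ and, adapting the ordering of~\cite{KLM},
\begin{equation}
(n,G)\prec(m,F)\quad\text{iff}\quad F\subseteq G\text{ and }n\notin F.
\label{eq:prec}
\end{equation}
The map $l$ is continuous, and $\prec$ is irreflexive and transitive. Fix a
closed $H$ and a state $(m,F)\in\widetilde H$. This means that some
neighborhood of $m$ in $f(F)$ is included in $H$.

Suppose first that $F\preceq H$. If $(n,G)\in\widetilde H$ were below $(m,F)$,
some neighborhood of $n$ in $f(G)$ would be included in $H\setminus F$, hence
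in $(F\cup H)\setminus f(F\cup H)$. Since $G\preceq F\preceq F\cup H$, this
contradicts Lemma~\ref{le:key}. So $(m,F)$ is minimal in $\widetilde H$.
Moreover $m\in f(H)$. Otherwise some neighborhood of $m$ in $f(F)$ would be
included in $H\setminus f(H)$, against the same lemma.

Suppose now that $F\not\preceq H$. The set $f(F\cup H)\setminus F$ is
non-empty, open in $f(F\cup H)$ and included in $H$. For any $n$ in it,
$(n,F\cup H)$ is a state of $\widetilde H$ below $(m,F)$, and it is minimal by
the first case.

Hence $\widetilde H$ is smooth. Its minimal states are those that lie in a
summand with $F\preceq H$, so they form an open set. They are labeled in
$f(H)$, and they include $(m,H)$ for every $m\in f(H)$. Therefore $f_W=f$.
\end{proof}

In particular, preferential operations are distributive, as was noted
in~\cite{FL}.

\section{Preferential entailment}
\label{sec:comp}

\subsection{Local representation}

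We first recall how to build a model from a choice of worlds whose values need
not be closed. The next lemma is a form of Schlechta's representation theorem
for smooth structures~\cite{Sch04}. We include its short proof.

\begin{lemma}
\label{le:mu}
Let $\mu$ assign to each closed $F$ a subset $\mu(F)\subseteq F$. Suppose that,
whenever $F\subseteq H$,
\begin{enumerate}
\item[\rm(a)] $\mu(H)\cap F\subseteq\mu(F)$, and
\item[\rm(b)] if $\mu(H)\subseteq F$, then $\mu(F)\subseteq\mu(H)$.
\end{enumerate}
Then there is a preferential model with $l(\min\widehat H)=\mu(H)$ for every
closed $H$.
\end{lemma}
\begin{proof}
The states are the pairs $(m,F)$ with $m\in\mu(F)$, labeled by $m$ and ordered
by (\ref{eq:prec}). Let $(m,F)\in\widehat H$.

Suppose $\mu(F\cup H)\subseteq F$. By (b) and then (a), $m\in\mu(H)$. We claim
that $(m,F)$ is minimal in $\widehat H$. Let $(n,G)\in\widehat H$ with
$F\subseteq G$. By (a),
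\[ \mu(G\cup H)\cap H\subseteq\mu(F\cup H)\subseteq F . \]
So $\mu(G\cup H)\subseteq G$, and $n\in\mu(G\cup H)$ by (b). The display now
gives $n\in F$, so that $(n,G)\not\prec(m,F)$.

Otherwise, take $n\in\mu(F\cup H)\setminus F$. Then $(n,F\cup H)$ is a state of
$\widehat H$ below $(m,F)$, and is minimal by the first case. Finally, $(m,H)$
is minimal in $\widehat H$ for every $m\in\mu(H)$.
\end{proof}

\begin{definition}
The \emph{Baire number} $\bn$ of the logic is the least cardinal $\kappa$ such
that some non-empty closed set $E$ is the union of $\kappa$ sets nowhere dense
in $E$. If there is no such cardinal, $\bn=\infty$.
\end{definition}

The Baire number is never finite. If fewer than $\bn$ nowhere dense subsets are
removed from a closed set $E$, what remains is dense in $E$. Indeed, if they
covered a non-empty open subset $V$ of $E$, their traces on $V$, together with
$\overline V\setminus V$, would be fewer than $\bn$ nowhere dense subsets of
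$\overline V$ that cover it.

\begin{theorem}
\label{th:local}
Let $\cC$ be a distributive operation and $\mathcal X$ a family of fewer than
$\bn$ sets of formulas. There is a preferential model $W$ such that
$\cC_W(X)\subseteq\cC(X)$ for every $X\subseteq\cL$, with equality for every
$X\in\mathcal X$.
\end{theorem}
\begin{proof}
Let $\cG=\{[X]\mid X\in\mathcal X\}$. For every closed $F$, whether or not it
belongs to $\cG$, put
\[ \mu(F)=F\setminus\bigcup\{G\setminus f(G)\mid G\in\cG,\ F\preceq G\}. \]
By Lemma~\ref{le:key}, each of the sets removed has a nowhere dense trace on
$f(F)$. There are fewer than $\bn$ of them, and therefore
\begin{equation}
f(F)\subseteq\overline{\mu(F)}. \label{eq:dense}
\end{equation}
Let $F\subseteq H$. Then $F\preceq G$ implies $H\preceq G$, which gives
condition (a) of Lemma~\ref{le:mu}. If moreover $\mu(H)\subseteq F$, then
$f(H)\subseteq F$ by (\ref{eq:dense}), that is, $F\preceq H$. So $H\preceq G$
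implies $F\preceq G$, which gives condition (b).

Let $W$ be the model given by Lemma~\ref{le:mu}. By (\ref{eq:dense}),
$f(F)\subseteq f_W(F)$ for all $F$. For $G\in\cG$ we have $G\preceq G$, so
$\mu(G)\subseteq f(G)$ and $f_W(G)=f(G)$.
\end{proof}

Removing rejected worlds and asking that a dense set remain is Schlechta's
idea~\cite{Sch04},~\cite[Section~4.3]{Sch06}. He removes the worlds rejected by
all closed sets at once, and takes density as an axiom. The point here is that,
for a small family, density follows from the four rules, and that the model
obtained is still smooth for every set of formulas.

\subsection{The completeness theorem}

An \emph{assertion} is a pair $X\NI Y$ of sets of formulas, possibly infinite.
We omit braces around single formulas. An operation $\cC$ \emph{satisfies} the
assertion iff $Y\subseteq\cC(X)$, and a model satisfies it iff its operation
does. A \emph{knowledge base} is a set $K$ of assertions. The four rules are
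closure conditions, so there is a least distributive operation $\cC_K$
satisfying $K$. An assertion is \emph{derivable} from $K$ iff $\cC_K$ satisfies
it. It is \emph{entailed} by $K$ iff all preferential models of $K$ satisfy it.
Derivable assertions are entailed, by Theorem~\ref{th:top}.

\begin{theorem}
\label{th:comp}
For any cardinal $\kappa$, the following are equivalent.
\begin{enumerate}
\item $\kappa<\bn$.
\item Whenever $|K|\le\kappa$, the operation $\cC_K$ is defined by a
preferential model.
\item Whenever $|K|\le\kappa$, every assertion entailed by $K$ is derivable
from $K$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume 1, and apply Theorem~\ref{th:local} to $\cC_K$ and the left-hand sides
of the assertions of $K$. The resulting operation $\cC_W$ is distributive,
satisfies $K$ and is included in $\cC_K$. It is therefore equal to $\cC_K$,
which proves 2. Clearly 2 implies 3.

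Suppose 1 fails. Then some non-empty closed set $E$ is the union of at most
$\kappa$ closed sets $N_i$, each nowhere dense in $E$. Let $K$ consist of the
assertions $\Th(N_i)\NI\cL$. In a preferential model of $K$, the set
$\widehat{N_i}$ has no minimal state, so it is empty by smoothness. Hence
$\widehat E$ is empty, and $K$ entails $\Th(E)\NI\cL$.

Consider, on the other hand, the topological model whose space of states is
$E$, with $l$ the inclusion and $\prec$ empty. Its operation $f$ sends $F$ to
the closure of the interior of $F\cap E$ in $E$. It is distributive by
Theorem~\ref{th:top}. Since $f(N_i)=\emptyset$ and $f(E)=E$, it satisfies $K$
but not $\Th(E)\NI\cL$. So 3 fails.
\end{proof}

Neither the proof of soundness nor the last argument uses the transitivity of
$\prec$. The theorem thus remains true if one allows all the cumulative models
of~\cite{FL} whose states are labeled by single worlds.

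\subsection{The value of the Baire number}

We need a standard fact~\cite[Section~7]{Blass}. In a non-empty pre-ordered
set, any countably many dense subsets are met by some non-empty downward
directed set. If the pre-ordered set is countable, the same holds for fewer
than $\cov$ dense subsets. Here a subset is dense iff it has an element below
any given one.

\begin{lemma}
\label{le:baire}
If there are enough worlds, then $\bn\ge\aleph_1$, and if moreover $\cL$ is
countable, then $\bn\ge\cov$. For the countable calculus, $\bn=\cov$. For
classical propositional calculus on uncountably many variables,
$\bn=\aleph_1$.
\end{lemma}
\begin{proof}
Let $E$ be closed and non-empty and let $T=\Th(E)$. The sets
$V_a=E\setminus[a]$, for $a\notin T$, are non-empty and form a base of $E$.
Pre-order $\cL\setminus T$ by putting $b\le a$ iff $V_b\subseteq V_a$, that is,
iff $b\in\Cn(T,a)$. Let sets $N_i$, nowhere dense in $E$, be given: countably
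many, or fewer than $\cov$ if $\cL$ is countable. Each set
$\{a\notin T\mid V_a\cap N_i=\emptyset\}$ is dense, so some non-empty downward
directed $\Gamma$ meets them all.

By compactness and Zorn's lemma there is a maximal theory $T'\supseteq T$
disjoint from $\Gamma$. Any two strictly larger theories contain elements of
$\Gamma$, and so both contain a common lower bound in $\Gamma$ of these
elements. Hence $T'$ is irreducible, and is the theory of a world $m$. This
world is in $V_a$ for all $a\in\Gamma$, so it is in $E$ and in no $N_i$. This
proves the lower bounds.

The Cantor space is covered by $\cov$ nowhere dense sets, by definition. If
there are uncountably many variables, choose distinct variables $p_{k,\alpha}$
for $k<\omega$ and $\alpha<\omega_1$. Let $E$ be the closed set of worlds in
which, for each $k$, at most one $p_{k,\alpha}$ is true. Let $N_\alpha$ be the
closed subset of $E$ on which $p_{k,\alpha}$ is false for all $k$. The sets
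$N_\alpha$ cover $E$. They are nowhere dense in $E$, because a basic open set
leaves some row $k$ unconstrained.
\end{proof}

\begin{corollary}
\label{co:main}
If there are enough worlds, entailment and derivability coincide for all
countable knowledge bases. In the countable calculus, they coincide for all
knowledge bases of size at most $\kappa$ iff $\kappa<\cov$. For
$\kappa=\aleph_1$, this statement is independent of ZFC, if ZFC is consistent.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{th:comp} and Lemma~\ref{le:baire}. The continuum
hypothesis implies $\cov=\aleph_1$, whereas Martin's axiom together with
$2^{\aleph_0}>\aleph_1$ implies $\cov>\aleph_1$~\cite{Blass}.
\end{proof}

\subsection{The size of a characterization}

Theorem~\ref{th:local} applies also to postulates that are not of Horn form.
Let a \emph{law of size $\kappa$} be any property of inference operations that
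depends only on their values on a fixed family of at most $\kappa$ sets of
formulas. Each instance of one of the four rules, of Deductivity or of Rational
Monotonicity is a law of finite size.

\begin{corollary}
A law of size less than $\bn$ that holds for all preferential operations holds
for all distributive operations.
\end{corollary}

In the countable calculus, then, the first laws missed by the four rules have
size $\cov$. Whatever the value of this cardinal, a full characterization needs
laws of the largest possible size.

\begin{theorem}
In the countable calculus, no collection of laws of size less than
$2^{\aleph_0}$ characterizes the preferential operations.
\end{theorem}
\begin{proof}
Let $f(F)$ be the perfect kernel of $F$. By the Cantor--Bendixson theorem,
$F\setminus f(F)$ is countable. A model defining $f$ would have no states,
since $f(\{m\})=\emptyset$ for every world $m$. But $f(\cU)=\cU$, so $f$ is not
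preferential.

Let $\cG$ be a family of fewer than $2^{\aleph_0}$ closed sets. Remove from
$\cU$ the sets $G\setminus f(G)$ for $G\in\cG$, which contain fewer than
$2^{\aleph_0}$ worlds in all. The remaining worlds, with the empty order, form
a preferential model $W$. Every non-empty open subset of a perfect set has
$2^{\aleph_0}$ points, so $f_W(G)=f(G)$ for $G\in\cG$. Thus $f$ satisfies every
law of size less than $2^{\aleph_0}$ that all preferential operations satisfy.
\end{proof}

\section{The complexity of entailment}
\label{sec:cplx}

\subsection{A family of knowledge bases}

From now on we work in the countable calculus. Split the variables into three
infinite sequences, so that a world is a triple $(u,r,x)$ of infinite binary
sequences. Write $r|k$ for the first $k$ digits of $r$. For a finite binary
string $\sigma$, let $q_\sigma$ be a formula defining the clopen set
\[ Q_\sigma=\{(u,r,x)\mid u\text{ begins with }1^{|\sigma|}0
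   \text{ and }r\text{ begins with }\sigma\}. \]
These sets are non-empty and pairwise disjoint. The worlds outside them are the
\emph{limit worlds} $(1^\omega,r,x)$, which we write $(r,x)$. A closed set that
includes $Q_{r|k}$ for infinitely many $k$ contains $(r,x)$ for every $x$.

Let $X_0,X_1,\ldots$ be sets of formulas satisfied only by limit worlds. Call a
limit world \emph{good} iff it satisfies no $X_n$. Let $K$ consist of the
assertions
\begin{equation}
X_n\NI\false,\qquad q_\sigma\vee q_{\sigma i}\NI q_{\sigma i},
\label{eq:K}
\end{equation}
for all $n$, all $\sigma$ and $i\in\{0,1\}$. In a preferential model of $K$,
every limit world that labels a state is good, by smoothness.

\begin{lemma}
\label{le:tree}
The knowledge base $K$ entails $q_\emptyset\NI\false$ iff there is an $r$ such
that no world $(r,x)$ is good.
\end{lemma}
\begin{proof}
Suppose there is such an $r$, and that a model of $K$ has a state labeled in
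$Q_\emptyset$. The union $H$ of the sets $Q_{r|k}$ and of the set of all worlds
$(r,x)$ is closed, so $\widehat H$ has a minimal state $s$. Its label is not a
limit world, and so lies in some $Q_{r|k}$. Then $s$ is minimal among the
states satisfying $q_{r|k}\vee q_{r|(k+1)}$, and does not satisfy
$q_{r|(k+1)}$. This contradicts (\ref{eq:K}).

Suppose now that for every $r$ some $(r,x)$ is good. Say that $F$ \emph{blocks}
$\sigma$ iff $Q_\tau\subseteq F$ for some proper extension $\tau$ of $\sigma$.
If $F$ contains good worlds, let $\mu(F)$ be the set of these. Otherwise, let
$\mu(F)$ be the union of the sets $F\cap Q_\sigma$ for $\sigma$ not blocked by
$F$.

Let $F\subseteq H$. If $H$ contains good worlds, conditions (a) and (b) of
Lemma~\ref{le:mu} are immediate. Suppose it contains none. Every string blocked
by $F$ is blocked by $H$, which gives (a). For (b), assume
$\mu(H)\subseteq F$. The set $\{\tau\mid Q_\tau\subseteq H\}$ includes no
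infinite chain, since otherwise $H$ would contain a good world. So each of its
members extends to a maximal member $\tau'$, and
$Q_{\tau'}\subseteq\mu(H)\subseteq F$. Hence every string blocked by $H$ is
blocked by $F$, which gives (b).

We have $\mu([X_n])=\emptyset$, $\mu(Q_\sigma\cup Q_{\sigma i})=Q_{\sigma i}$
and $\mu(Q_\emptyset)=Q_\emptyset$. The model of Lemma~\ref{le:mu} therefore
satisfies $K$ but not $q_\emptyset\NI\false$.
\end{proof}

\subsection{Effective knowledge bases}

A knowledge base $\{X_n\NI Y_n\mid n<\omega\}$ is \emph{effective} iff the sets
$X_n,Y_n$ are uniformly recursively enumerable. The definition of entailment
quantifies over models of all cardinalities, and the upper bound below comes
from the completeness theorem.

\begin{theorem}
\label{th:cplx}
In the countable calculus, the following problem is $\Sigma^1_2$-complete under
many-one reductions: given an index for an effective knowledge base $K$ and
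formulas $a,b$, does $K$ entail $a\NI b$?
\end{theorem}
\begin{proof}
By Corollary~\ref{co:main}, we may replace entailment by derivability. Regard
the four rules as rules for deriving statements $c\in\cC(X)$. Each has
countably many premises and arithmetical side conditions. So a statement is
derivable iff it occurs in a countable well-ordered sequence of statements,
each of which is given by $K$ or follows from earlier ones by a rule. Such a
sequence is coded by a set of integers, subject to a $\Pi^1_1$ condition. The
problem is therefore $\Sigma^1_2$.

Every $\Sigma^1_2$ set of integers has the form
\[ \{e\mid\exists r\in2^\omega\ \forall x\in2^\omega\ \exists n\ \forall k\
   R(e,n,r|k,x|k)\} \]
with $R$ recursive. To see this, write it as $\exists r\in2^\omega$ followed by
a $\Pi^1_1$ condition, put the latter in Kleene's normal
form~\cite[Chapter~16]{Rog}, and code the universally quantified function by a
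binary sequence with infinitely many ones.

Given $e$, let $X_n$ contain all the variables of the first sequence and, for
each $k$, a formula expressing $R(e,n,r|k,x|k)$ in terms of the first $k$
digits of $r$ and $x$. The knowledge base (\ref{eq:K}) is effective, uniformly
in $e$. By Lemma~\ref{le:tree}, it entails $q_\emptyset\NI\false$ iff $e$
belongs to the given set.
\end{proof}

If the four rules are restricted to recursively enumerable sets of premises,
derivability is given by an arithmetical positive induction on the integers,
and so is $\Pi^1_1$. The restricted rules are therefore incomplete, even for
effective knowledge bases and conclusions between single formulas.

\section{Deductive and rational operations}
\label{sec:rat}

\subsection{Introduction and Plan}

For finite sets of premises, ranked and preferential models yield the same
entailment~\cite[Section~4]{LM}. We first prove that deductive operations,
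rational operations and ranked models still yield the same entailment when the
premises are infinite. We then show that it differs from preferential
entailment. Finally, we determine all the laws of size less than $\cov$ that
hold in ranked models.

\subsection{Decomposing a deductive operation}

The operation of a linear model sends $F$ to the label of the least state of
$\widehat F$, or to $\emptyset$ if there is no such state. It is clearly
rational. Aizerman and Malishevski~\cite{AM} decomposed the path independent
choice functions on a finite set into linear orders, and Danilov, Koshevoy and
Savaglio~\cite{DKS} extended this to functions defined on all the subsets of an
infinite set. There, one builds an order by choosing a best element, removing
it and repeating. This is not possible here, since removing a point from a
closed set need not leave a closed set.

\begin{theorem}
\label{th:lin}
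In the countable calculus, every deductive operation is an intersection of
operations defined by linear models, and hence of rational operations.
\end{theorem}
\begin{proof}
Let $\cC$ be deductive and $a\notin\cC(X)$. Put $F_0=[X]$ and $Q=F_0\cap[a]$,
so that $f(F_0)\not\subseteq Q$. Consider the linearly ordered sets
$D\subseteq\cU\setminus Q$ with the following property:
\begin{quote}
$(*)$ for every closed $G$ that meets $D$, the set $G\cap D$ has a least
element, and this element is in $f(G)$.
\end{quote}
Such a set is a linear model whose operation includes $\cC$. If it meets $F_0$,
this operation does not infer $a$ from $X$, and we are done. By Zorn's lemma,
there is such a $D$ that cannot be extended by adding new elements on top.
Suppose it is disjoint from $F_0$. We shall extend it. Let $\cI$ be the family
of closed sets disjoint from $D$.

\medskip\noindent
\emph{Step 1. There are a clopen $A\supseteq Q$ and a set $F_1\in\cI$ such that
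no $G\in\cI$ included in $A$ satisfies $G\preceq F_1$.}

Suppose not. Let $A_1\supseteq A_2\supseteq\cdots$ be clopen sets with
intersection $Q$. Starting from $G_0=F_0$, choose $G_k\in\cI$ with
$G_k\subseteq A_k$ and $G_k\preceq G_{k-1}$. The union $H$ of all the $G_k$ is
closed, because it includes $Q$ and every world outside $Q$ has a neighborhood
that meets only finitely many $G_k$. For $k\ge1$ we have
$H=(H\cap A_k)\cup G_0\cup\cdots\cup G_{k-1}$, and
$H\cap A_k\preceq G_k\preceq G_j$ for $j<k$. So $H\cap A_k\preceq H$, which
gives $f(H)\subseteq A_k$. Thus $f(H)\subseteq Q\subseteq F_0\subseteq H$. By
(\ref{eq:cum}), $f(F_0)\subseteq Q$, a contradiction.

\medskip
Call $\cJ\subseteq\cI$ an \emph{ideal} iff it contains all the members of $\cI$
included in $A$, is closed under finite unions, and contains $G'\in\cI$
whenever it contains some $G\preceq G'$. By Step 1, the least ideal $\cJ_0$
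does not contain $F_1$. Fix a maximal chain $\Gamma$ of ideals. It contains
$\cJ_0$ and $\cI$, and the unions and intersections of its non-empty subchains.

Say that a world $m$ \emph{survives} $\cJ$ iff $m\in f(H\cup\{m\})$ for all
$H\in\cJ$. Let $B$ be the set of worlds outside $D\cup A$ that survive $\cJ_0$.
For $m\in B$, let $\cJ(m)$ be the largest member of $\Gamma$ that $m$ survives.

\medskip\noindent
\emph{Step 2. If $\cJ\in\Gamma$ and $G\in\cI\setminus\cJ$, then some
$m\in G\cap B$ has $\cJ(m)\supsetneq\cJ$.}

Let $\cJ^-$ be the largest member of $\Gamma$ that does not contain $G$, let
$\cJ^+$ be the least one that does, and put $\cP=\cJ^+\setminus\cJ^-$. For
$G_1\in\cP$, the family
\[ \{G'\in\cI\mid G_1\cup H\preceq G'\text{ for some }H\in\cJ^-\} \]
is an ideal that strictly includes $\cJ^-$ and is included in $\cJ^+$. By the
maximality of $\Gamma$ it is $\cJ^+$. So, for $G_1,G_2\in\cP$, there is
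$H\in\cJ^-$ with $f(G_1\cup H)=f(G_2\cup H)$. This set is included in
$(G_1\cap G_2)\cup H$, so that $(G_1\cap G_2)\cup H\preceq G_1$. It follows
that $G_1\cap G_2\in\cP$.

Since $\emptyset\notin\cP$, compactness gives a world $m$ that belongs to all
the members of $\cP$. As $G\cap A\in\cJ^-$, we have $G\setminus A\in\cP$, so
$m$ is in $G$ and outside $D\cup A$. For $H\in\cJ^+$, both $G\cup H$ and
$f(G\cup H)$ are in $\cP$. Hence $m\in f(G\cup H)$, and $m\in f(H\cup\{m\})$ by
(\ref{eq:ded}). So $m$ survives $\cJ^+$, which strictly includes $\cJ$.

\medskip\noindent
\emph{Step 3. If $G\in\cI$ meets $B$, then $\cJ(m)$ attains a maximum on
$G\cap B$, and every world at which it does is in $f(G)$.}

Let $\cJ^*\in\Gamma$ be the union of the $\cJ(m)$ for $m\in G\cap B$, and let
$G'=G\setminus A$. For $H\in\cJ^*$ put $E_H=G'\cap f(G'\cup H)$. This closed
set is not empty. Indeed, take $m\in G\cap B$ with $H\in\cJ(m)$. If $E_H$ were
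empty, we would have $f(G'\cup H)\subseteq H\cup\{m\}\subseteq G'\cup H$. Then
(\ref{eq:cum}) would give $m\in f(H\cup\{m\})=f(G'\cup H)$, so that $m\in E_H$
after all.

By (\ref{eq:ded}), $E_H$ decreases as $H$ increases. By compactness, some world
belongs to all the $E_H$, and by (\ref{eq:ded}) it survives $\cJ^*$. So the
maximum is attained. By Step 2, $G\in\cJ^*$. Hence any $m\in G$ that survives
$\cJ^*$ is in $f(G\cup\{m\})=f(G)$.

\medskip
By Step 2, applied to $\cJ_0$ and $F_1$, the set $B$ is not empty. Order it by
putting $m$ below $n$ when $\cJ(m)\supsetneq\cJ(n)$, breaking ties by a fixed
well-ordering, and place it on top of $D$. By Step 3, $D\cup B$ satisfies
$(*)$. It is disjoint from $Q$, and this contradicts the choice of $D$.
\end{proof}

\begin{corollary}
\label{co:same}
In the countable calculus, let $K$ be a knowledge base of any size. The
assertions common to all the members of a class that satisfy $K$ are the same
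for each of these classes: deductive operations, rational operations, ranked
models, linear models.
\end{corollary}
\begin{proof}
Each class includes the linear models or their operations. It is enough to see
that each of their members gives an intersection of operations of linear
models. For the first two classes this is Theorem~\ref{th:lin}. A ranked model
becomes a linear model when each of its levels is well-ordered. This creates no
new minimal states, and any given state may be put first in its level.
\end{proof}

\subsection{Ranked vs.\ preferential entailment}

\begin{theorem}
\label{th:sep}
In the countable calculus, there is an effective knowledge base $K$ that does
not entail $q_\emptyset\NI\false$, although every ranked model and every
deductive operation that satisfies $K$ satisfies this assertion.
\end{theorem}
\begin{proof}
Declare a limit world $(r,x)$ good iff the following three conditions hold: $x$
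contains a one; if $x(0)=1$, then $r$ has infinitely many ones; and if $x$
begins with $0^{n+1}1$, then $r(k)=0$ for all $k\ge n$. This is a $\Pi^0_2$
condition, so it comes from an effective knowledge base $K$ of the form
(\ref{eq:K}). For every $r$ some $(r,x)$ is good. By Lemma~\ref{le:tree}, $K$
does not entail $q_\emptyset\NI\false$. Notice that, in a good world, $x(0)=1$
iff $r$ has infinitely many ones.

By Corollary~\ref{co:same}, it remains to refute the existence of a linear
model of $K$ with a state labeled in $Q_\emptyset$. In such a model, by
(\ref{eq:K}) and induction, each $\widehat{Q_\sigma}$ has a least state
$s_\sigma$, and $s_{\sigma i}\prec s_\sigma$. Let $\varepsilon(\sigma)$ be the
digit $x(0)$ of the world $l(s_\sigma)$.

Fix $r$, and let a subsequence of the worlds $l(s_{r|k})$ converge to $m$. Then
$m$ is a limit world $(r,x)$. The subsequence and $m$ form a closed set $H$.
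The least state of $\widehat H$ is strictly below every $s_{r|k}$, so it is
labeled in no $Q_{r|k}$. It is therefore labeled by $m$, and $m$ is good. By
compactness, $\varepsilon(r|k)$ converges to $1$ if $r$ has infinitely many
ones, and to $0$ otherwise.

Now build a sequence $r$ as follows. Append zeros until $\varepsilon$ takes the
value $0$, as it eventually must. Then append a one, and repeat. This $r$ has
infinitely many ones, but $\varepsilon(r|k)=0$ for infinitely many $k$. This is
a contradiction.
\end{proof}

Full models define deductive operations~\cite[Section~7.6]{FL}. So
Corollary~\ref{co:main} would be false if entailment were defined by full
models only.

\subsection{The laws of ranked models}

A ranked model that is not full need not define a deductive operation. The
appropriate postulate for such models is Rational Monotonicity for the addition
of a single formula to an arbitrary set.

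\begin{definition}
An operation is \emph{weakly rational} iff it is distributive and
$\neg a\notin\cC(X)$ implies $\cC(X)\subseteq\cC(X,a)$.
\end{definition}

Ranked models define weakly rational operations. Indeed, if
$\neg a\notin\cC_W(X)$, some state of least rank satisfying $X$ satisfies $a$,
and then the minimal states for $X\cup\{a\}$ are minimal for $X$. By
(\ref{eq:dis}), $f(F)\subseteq f(F\cap A)\cup(F\setminus A)$ for clopen $A$. So
a weakly rational $f$ satisfies
\begin{equation}
f(F\cap A)=f(F)\cap A\quad\text{for every clopen $A$ that meets $f(F)$.}
\label{eq:R}
\end{equation}

\begin{lemma}
\label{le:rank}
If $f$ is weakly rational, there is a map $\rho$ from the closed sets to a
linear order with a largest element $\infty$, such that:
\begin{enumerate}
\item $\rho(F)=\rho(f(F))$, and $\rho(F)=\infty$ iff $f(F)=\emptyset$;
\item if $\rho(F)<\infty$ and $A$ is clopen, then $\rho(F\cap A)=\rho(F)$ if
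$A$ meets $f(F)$, and $\rho(F\cap A)>\rho(F)$ otherwise;
\item $\rho(F\cup G)=\min(\rho(F),\rho(G))$.
\end{enumerate}
\end{lemma}
\begin{proof}
A \emph{cell} is a non-empty closed $E$ with $f(E)=E$. A \emph{piece} of $E$ is
a non-empty intersection of $E$ with a clopen set; it is a cell by
(\ref{eq:R}). Two cells are \emph{apart} iff they are disjoint or are the same
singleton. Any finite list of cells has pairwise apart pieces: take an isolated
point from each cell that has one, and small neighborhoods of distinct new
points in the others.

For apart cells, put $D\le_0E$ iff $D\subseteq f(D\cup E)$. Let $\cE$ be a
finite non-empty set of pairwise apart cells, with union $H$. The set $f(H)$ is
not empty, by (\ref{eq:cum}), and is a union of members of $\cE$, by
(\ref{eq:R}). If $D$ is one of these and $E\in\cE$, then
$f(D\cup E)=f(H)\cap(D\cup E)$. So the members included in $f(H)$ are
$\le_0$-equivalent to each other and strictly below the others. By induction,
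$\le_0$ is a total pre-order on $\cE$, and $f(H)$ is the union of its least
members.

Two apart pieces of one cell are equivalent, since their union is a cell. If
$D,E$ are disjoint cells and $D'$ is a proper piece of $D$, we may take
$\cE=\{D',D\setminus D',E\}$, and we see that $D'$ compares with $E$ just as
$D$ does. Thus passing to pieces does not change comparisons.

Now compare two arbitrary cells by comparing apart pieces of them. The result
does not depend on the pieces: given two choices, shrink the four pieces until
they are pairwise apart, and use transitivity. Taking pairwise apart pieces of
three cells shows that we obtain a total pre-order. In it, each cell is
equivalent to its pieces. Let $\rho(F)$ be the equivalence class of $f(F)$, or
a new element $\infty$ if $f(F)$ is empty.

Item 1 is clear, and the first half of item 2 follows from (\ref{eq:R}). If $A$
is disjoint from $f(F)$, then $E=f(F\cap A)$ is either empty or a cell disjoint
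from $f(F)$, and $f(f(F)\cup E)=f(F)$ by (\ref{eq:cum}). This gives the second
half.

For item 3, we first show that $G\subseteq F$ implies $\rho(F)\le\rho(G)$.
Suppose $\rho(G)<\rho(F)$. Then $f(G)$ is not empty, and by (\ref{eq:cum})
neither is $E=f(F)$. There are disjoint pieces $D$ of $E$ and $D'$ of $f(G)$
with $f(D\cup D')=D'$. By (\ref{eq:cum}) and (\ref{eq:dis}),
\[ E=f(E\cup D')\subseteq(E\setminus D)\cup f(D\cup D')
   =(E\setminus D)\cup D', \]
which is absurd. Hence $\rho(F\cup G)\le\min(\rho(F),\rho(G))$ for all $F,G$.
Conversely, if $f(F\cup G)$ is not empty, it is either included in $F$ or has a
piece included in $G$. This gives the opposite inequality.
\end{proof}

\begin{theorem}
\label{th:ranked}
In the countable calculus, a weakly rational operation agrees with the
operation of some ranked model on any given family of fewer than $\cov$ sets of
formulas. Hence a law of size less than $\cov$ holds in all ranked models iff
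it holds for all weakly rational operations. Both statements fail for size
$\cov$.
\end{theorem}
\begin{proof}
Let $\cG$ be a family of fewer than $\cov$ closed sets. Since $\cov$ is
uncountable, we may assume $\cG$ is closed under intersection with clopen sets.
For a cell $E$ put
\[ E^*=E\setminus\bigcup\{G\in\cG\mid\rho(G)>\rho(E)\}. \]
By Lemma~\ref{le:rank}, none of the closed sets removed includes a piece of
$E$, so their traces on $E$ are nowhere dense. By Lemma~\ref{le:baire}, $E^*$
is dense in $E$. Take as states the pairs $(m,E)$, with $E$ a cell and
$m\in E^*$. Give $(m,E)$ the label $m$ and the rank $\rho(E)$.

For smoothness, suppose that some non-empty $\widehat H$ has no state of least
rank. It has a state of rank at most $\rho(H)$: this is trivial if
$\rho(H)=\infty$, and otherwise the cell $f(H)$ provides one. So there are
states $(m_k,E_k)\in\widehat H$ of strictly decreasing ranks, all at most
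$\rho(H)$. We may assume that the $m_k$ converge to a world $m\in H$. Choose
pieces $D_k\ni m_k$ of $E_k$ whose diameters tend to $0$. The set
$Z=\{m\}\cup\bigcup_kD_k$ is closed, and $\rho(Z)<\rho(E_k)$ for all $k$.

A clopen set $A$ that does not contain $m$ meets only finitely many $D_k$. So
$\rho(Z\cap A)>\rho(Z)$, and $A$ is disjoint from $f(Z)$. Therefore
$f(Z)=\{m\}$, and
\[ \rho(H)\le\rho(\{m\})=\rho(Z)<\rho(E_0)\le\rho(H), \]
a contradiction. We have thus defined a ranked model $W$.

Let $G\in\cG$. Every state $(m,E)\in\widehat G$ has $\rho(E)\ge\rho(G)$, by the
definition of $E^*$. If $f(G)$ is empty there is no such state. Otherwise, the
states $(m,f(G))$ have rank $\rho(G)$, and their labels are dense in $f(G)$. If
$(m,E)\in\widehat G$ and $m\notin f(G)$, take a clopen $A\ni m$ disjoint from
$f(G)$. Then $\rho(E)\ge\rho(G\cap A)>\rho(G)$, and $(m,E)$ is not minimal.
Hence $f_W(G)=f(G)$.

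For the last claim, the operation at the end of the proof of
Theorem~\ref{th:comp} is monotonic and distributive, hence weakly rational. It
agrees with no preferential model on the family consisting of $E$ and the sets
$N_i$, which may be taken of size $\cov$.
\end{proof}

\section{Conclusions and Further Work}
\label{sec:conc}

When there are enough prime worlds, the gap between distributive and
preferential operations cannot be detected on countably many sets of premises.
It opens exactly where the Baire category theorem fails, and it closes again
when models are allowed a topology. In the countable calculus, the single
finitary notion of entailment splits in two: one belongs to distributive
operations and, for knowledge bases of size less than $\cov$, to preferential
models; the other belongs to deductive operations and ranked models.

Three questions remain open. We have no system of Horn rules for the second
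notion, and have not determined its complexity. The proofs of
Theorems~\ref{th:lin} and~\ref{th:ranked} use the countability of the language,
and we do not know what survives without it. Finally, all our results assume
that the worlds are prime, so they leave open the case of logics that are not
admissible.

\end{document}
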